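# Double data piling with observation-specific noise: the exact sample size for perfect multi-category classification

Claude

*Autonomous unpublished manuscript*

**Abstract** Second data piling is the collapse of independent test data to one point per class on a subspace learned from high-dimensional training data. Existing constructions assume that all observations, or all observations in a class, have the same noise level. We determine how many training observations are needed when each has its own unknown level. For $K$ classes and $m$ strong spikes, let $s_*$ be the least nonnegative integer with $s_*(s_*+2K-1)\ge 2m+4$, and let $n_*=m+K+s_*$. As the dimension grows, perfect classification is possible if and only if the sample size is at least $n_*$. With $n_*+1$ observations, an observation-wise negative ridge recovers the maximal second data piling subspace and gives a perfect linear classifier. For $m>K$ the additional observation is necessary: at sample size $n_*$, no second data piling direction can be learned and no linear classifier is perfect, although a nonlinear classifier is. The impossibility results hold for arbitrarily small variation in the noise levels.

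**Keywords** Data piling · HDLSS · Heteroscedasticity · Ledermann bound · Multiclass classification · Negative ridge

## 1 Introduction

In high-dimension, low-sample size (HDLSS) classification, there are directions on which the training data of each class project to a single point (Ahn & Marron, 2010). When the covariance matrix has strong spikes, test data do not pile on these directions. Chang et al. (2021) found that test data do pile on another direction, obtained with a negative ridge parameter. Kim et al. (2024) developed this *second data piling* (SDP) for $K$ classes. With $m$ spikes and any fixed sample size $n\ge m+K+1$, they estimate a maximal SDP subspace and classify perfectly as the dimension $p$ tends to infinity.

A single ridge parameter suffices in their work because all noise vectors have asymptotically the same length. This fails for multivariate $t$ noise, and whenever measurement quality varies between specimens. Each new observation then brings a new nuisance parameter. How many observations does second data piling need in this situation, and does perfect classification need as many?

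The answers depend on the function

$$R(s)=\frac{s(s+1)}2+s(K-1).$$

Define

$$s_*=\min\{s\ge0:R(s)\ge m+2\},\qquad n_*=m+K+s_*. \tag{1}$$

For $m>K$ we establish the following three regimes, for any division of the sample into classes of size at least two.

| Sample size | Perfect classification | Perfect linear classification | Learning an SDP direction |
|---|---|---|---|
| $n<n_*$ | impossible | impossible | impossible |
| $n=n_*$ | possible | impossible | impossible |
| $n>n_*$ | possible | possible | possible |

The column for perfect classification and the last row hold for all $m\ge1$ and $K\ge2$.

### 1.1 Related work

**Data piling under heterogeneity** The closest work is Kim et al. (2022), which treats two classes with different spikes and one noise level per class. It shows that a scalar ridge can fail, and restores SDP by data splitting. Kim et al. (2024, Sect. 6) leave the case of $K$ class-specific noise levels open. Splitting, as in the cross-data-matrix method of Yata and Aoshima (2010), avoids the diagonal of the Gram matrix. Both parts must then carry all the spikes, which takes about $2m$ observations. Aoshima and Yata (2019) remove strong spikes with a growing sample size. These works do not determine a minimal sample size over all procedures.

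**Factor analysis** For fixed $n$, the limiting Gram matrix of heteroscedastic data has the low-rank-plus-diagonal form of factor analysis. This observation is used for short panels by Jones (2001) and Fortin et al. (2023). With $r$ factors, the diagonal part is generically unique below the bound of Ledermann (1937), that is, when $(n-r)^2>n+r$ (Shapiro, 1985; Bekker & ten Berge, 1997). For $r=m+K$ and $s=n-r$, this reads $s(s+1)/2>n$. Our problem differs in two ways. The labels constrain the low-rank part, which produces the term $s(K-1)$ in $R(s)$. Also, the target is the label of a new observation, and this can be identified when the diagonal part is not.

**Rigidity** Our proofs use stress matrices. The principle that a stress of a generic configuration is a stress of every equivalent configuration is due to Connelly (2005). Singer and Cucuringu (2010) brought such methods to Gram matrix completion.

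### 1.2 Our contributions

We first replace the scalar negative ridge by a diagonal one. It yields the maximal SDP subspace whenever the noise levels are consistently estimated (Theorem 1), which covers the class-specific case left open by Kim et al. (2024). We then show that $n$ unrelated noise levels can be estimated when $n>n_*$ (Theorem 2). For $n\le n_*$ and $m>K$, we rule out every SDP direction and every linear classifier (Theorem 3).

Our main result is that $n_*$ is the exact threshold for perfect classification (Theorem 4). The classifier attaining it fits the noise levels and the test label together, so that the test observation supplies the missing information.

Section 2 introduces the model. Sections 3 and 4 state the results, and Sect. 5 evaluates the thresholds. Proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Data models

Fix $K\ge2$, $m\ge1$ and class sizes $n_k\ge2$, with $n=\sum_kn_k$. These numbers are known, and all limits are taken as $p\to\infty$. The columns of the training data matrix $X$ are

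$$X_i=\mu_{\pi(i)}+A\zeta_i+\varepsilon_i\in\mathbb R^p,\qquad i=1,\dots,n,$$

where $\pi(i)$ is the class label and $A$ is a $p\times m$ matrix. Test observations follow the same model, independently of each other and of the training data. Write $\mathcal U=\operatorname{span}(A)$, $\mu_{kl}=\mu_k-\mu_l$ and $M=[\mu_{1K},\dots,\mu_{K-1,K}]$. The orthogonal projection onto a subspace $\mathcal V$ is $P_{\mathcal V}$.

**Assumption 1** (Spikes and mean differences) The matrix $p^{-1}[A,M]'[A,M]$ has a limit $\Theta$, whose leading $m\times m$ block is positive definite. For $k\ne l$, $p^{-1}\|P_{\mathcal U^\perp}\mu_{kl}\|^2$ has a positive limit.

**Assumption 2** (Scores) The scores $\zeta_i\in\mathbb R^m$ are independent, do not depend on $p$, and have Lebesgue densities, which may depend on the class.

**Assumption 3** (Noise levels) There are random variables $t_i>0$ such that, for training and test observations,

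$$p^{-1}\varepsilon_i'\varepsilon_j\xrightarrow{P}t_i1\{i=j\},\qquad p^{-1}[A,M]'\varepsilon_i\xrightarrow{P}0.$$

The setting of Kim et al. (2024) corresponds to $t_i=\tau^2$ for all $i$. A classifier $\phi$ is *asymptotically perfect* if $\mathbb P\{\phi(Y)\ne k\}\to0$ for a test observation $Y$ from each class $k$. It is *linear* if $\phi(Y)=\operatorname{argmax}_k(w_k'Y+b_k)$, where $w_k\in\mathbb R^p$ and $b_k$ are arbitrary functions of the training data. Ties go to the smallest index.

For impossibility results we use a smaller family. Fix a density $f$ on $(0,\infty)$ that is positive on some open interval $J_f$, however short. Let $\mathfrak M_f$ consist of the models satisfying Assumption 1 in which

$$\zeta_i\sim N(0,I_m),\qquad \varepsilon_i=\sqrt{t_i}\,g_i,\qquad g_i\sim N(0,I_p),\qquad t_i\sim f,$$

all independently. These models satisfy Assumptions 2 and 3. Procedures are allowed to know $f$.

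### 2.2 Second data piling in dual coordinates

Let $E$ be the $n\times K$ class indicator matrix. Put $V=\mathbf 1^\perp\subset\mathbb R^n$, $W=\operatorname{span}(E)^\perp$ and $P=P_V$. Then $\mathcal S_X=XV$ is the sample space, and $XW$ is the column space of the within-class scatter matrix. We write $\delta_k$ for the standard basis vectors of $\mathbb R^K$, and $e_i$ for those indexed by observations.

Let $U=A(A'A)^{-1/2}$, and define

$$z_i=\lim p^{-1/2}U'(\mu_{\pi(i)K}+A\zeta_i),\qquad B_{kl}=\lim p^{-1}\mu_{kK}'P_{\mathcal U^\perp}\mu_{lK}.$$

The $n\times m$ matrix $Z$ with rows $z_i'$ has a density. The matrix $B$ is deterministic and positive semidefinite, its last row and column vanish, and

$$(\delta_k-\delta_l)'B(\delta_k-\delta_l)>0\qquad(k\ne l). \tag{2}$$

With $D=\operatorname{diag}(t_1,\dots,t_n)$, Assumptions 1 and 3 give

$$\hat\Gamma:=p^{-1}PX'XP\xrightarrow{P}\Gamma:=P(ZZ'+EBE'+D)P. \tag{3}$$

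For a test observation $Y$ from class $k$, with spike coordinates $z$ defined in the same way,

$$p^{-1}PX'(Y-\mu_K)\xrightarrow{P}P(Zz+EB\delta_k). \tag{4}$$

We call $s=n-m-K$ the number of *spare observations*, and set

$$H(Z)=\{a\in V:Z'a=0\},\qquad C(Z)=H(Z)\cap W.$$

If $s\ge0$, then $[E,Z]$ has full column rank almost surely, and these spaces have dimensions $s+K-1$ and $s$.

**Definition 1** (Chang et al., 2021; Kim et al., 2024) A subspace $\mathcal V\subset\mathcal S_X$, independent of the test data, *induces SDP* if $p^{-1/2}\|P_{\mathcal V}(Y-Y^*)\|\xrightarrow{P}0$ for test observations $Y,Y^*$ from the same class.

Let $\mathcal H$ be the orthogonal complement of $XW\cap\mathcal U^\perp$ in $\mathcal S_X\cap\mathcal U^\perp$.

**Lemma 1** *Suppose that Assumptions 1–3 hold and $s\ge0$. A subspace $\mathcal V$ induces SDP if and only if $\|P_{\mathcal V}U\|\xrightarrow{P}0$. In that case, for all $k,l$,*

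$$\|P_{\mathcal V}\mu_{kl}\|\le\|P_{\mathcal H}\mu_{kl}\|+o_P(p^{1/2}).$$

Thus $\mathcal H$ induces SDP and maximizes every distance between piles. Following Kim et al. (2024), who proved the corresponding statements for equal noise levels, we call it the *maximal SDP subspace*.

### 2.3 The critical sample size

A parameter count suggests (1). The matrices $P(ZZ'+EBE')P$ satisfy $R(s)$ independent constraints, while $D$ has $n$ entries. Adding a test observation gives $R(s+1)$ constraints and $n+1$ entries. Since

$$R(s+1)-(n+1)=R(s)-m-1, \tag{5}$$

we have, for $s\ge0$,

$$n\ge n_*\iff R(s+1)>n+1,\qquad n>n_*\iff R(s)>n. \tag{6}$$

The count alone does not exclude a second, distant decomposition of $\Gamma$. Nor does it say whether different decompositions disagree about the test label or about the SDP directions. The next two sections address these points.

## 3 Second data piling with observation-specific noise

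### 3.1 An observation-wise negative ridge

Given a diagonal estimate $\hat D$, consider the negatively ridged Gram matrix $\hat\Gamma-P\hat DP$. Let $\hat H$ be the orthogonal complement in $V$ of the $m$ leading right singular vectors of $P_W(\hat\Gamma-P\hat DP)$. Let $\hat{\mathcal H}$ be the orthogonal complement of $X(\hat H\cap W)$ in $X\hat H$. With $\bar X_k$ the $k$th class mean, define

$$\phi_{\rm lin}(Y)=\operatorname*{argmin}_k\big\|P_{\hat H}\{p^{-1}X'(Y-\bar X_k)+n_k^{-1}\hat DE\delta_k\}\big\|.$$

The second term adapts the bias correction of Kim et al. (2024). The rule is linear because the squared norms share the same quadratic term in $Y$. Below, Angle denotes the largest canonical angle.

**Theorem 1** *Suppose that Assumptions 1 and 3 hold, the scores do not depend on $p$, and $[E,Z]$ has full column rank almost surely. If $\hat D\xrightarrow{P}D$, then $\operatorname{Angle}(\hat{\mathcal H},\mathcal H)\xrightarrow{P}0$, the subspace $\hat{\mathcal H}$ induces SDP, and $\phi_{\rm lin}$ is asymptotically perfect.*

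Theorem 1 allows class-specific spikes. Suppose that the scores of class $k$ have a density on an $m_k$-dimensional subspace, that these subspaces span $\mathbb R^m$, and that $t_i=\tau_k^2$ in class $k$. If $n_k\ge m_k+2$ for all $k$, the rank condition holds. Moreover, by (3), the $(n_k-1)$th largest eigenvalue of the $k$th class scatter matrix, divided by $p$, tends to $\tau_k^2$. This gives SDP and perfect classification in the setting raised by Kim et al. (2024, Sect. 6).

### 3.2 Estimation of the noise levels

For unrelated noise levels we fit the whole of (3). Let

$$\mathcal G(E)=\{P(ZZ'+EBE'+D)P:\ Z\in\mathbb R^{n\times m},\ B\succeq0,\ D\succeq0\text{ diagonal}\}.$$

This set is closed. Choose measurably a point of $\mathcal G(E)$ nearest to $\hat\Gamma$ in Frobenius norm, together with a decomposition of it. Let $\hat D$ be its diagonal component.

**Theorem 2** *Suppose that Assumptions 1–3 hold and $n>n_*$. Then $\hat D\xrightarrow{P}D$. Hence $\hat{\mathcal H}$ consistently estimates the maximal SDP subspace, and $\phi_{\rm lin}$ is asymptotically perfect.*

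### 3.3 Failure of second data piling

The sample space contains SDP directions as soon as $n\ge m+2$. The next theorem shows that none of them can be found until $n$ exceeds $n_*$.

**Theorem 3** *Suppose that $m>K$ and $n\le n_*$.*

(i) *No unit vector $\hat v\in\mathcal S_X$ computed from the training data spans a line that induces SDP in every model of $\mathfrak M_f$.*

(ii) *No linear classifier is asymptotically perfect in every model of $\mathfrak M_f$.*

**Remark 1** If $m\le K-2$, then $n\ge2K>n_*$, so Theorem 2 always applies. The condition $m>K$ therefore omits only $m\in\{K-1,K\}$. Some restriction is needed: for $K=2$, $m=1$ and $n=n_*=5$, the conclusion of Theorem 2 still holds. We prove this together with Theorem 2.

## 4 Perfect classification without second data piling

Give the test observation $Y$ the index $0$. Let $\hat\Gamma_+$ be the centered Gram matrix of $[Y,X]$, divided by $p$. Let $E_k$ be the $(n+1)\times K$ indicator matrix that places $Y$ in class $k$. Define $\mathcal G(E_k)$ as above with $n+1$ rows, and set

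$$\phi_{\rm fit}(Y)=\operatorname*{argmin}_k\ \operatorname{dist}\{\hat\Gamma_+,\mathcal G(E_k)\}.$$

This rule has no tuning parameter other than $m$.

**Theorem 4** *Let $m\ge1$ and $K\ge2$.*

(i) *If $n\ge n_*$, then $\phi_{\rm fit}$ is asymptotically perfect in every model satisfying Assumptions 1–3.*

(ii) *If $n<n_*$, no classifier is asymptotically perfect in every model of $\mathfrak M_f$.*

Part (i) holds for every configuration of means allowed by Assumption 1, including collinear ones. Part (ii) includes the boundary case $R(s+1)=n+1$.

The idea behind (ii) is that the class signals lie on parallel affine subspaces, which meet at infinity. The training data leave some uncertainty about the direction of these subspaces. For a test observation with a large spike score, this uncertainty is enough to move it from one class to another.

## 5 Numerical illustration

Solving (1) gives

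$$s_*=\Big\lceil\tfrac12\Big\{\sqrt{(2K-1)^2+8(m+2)}-(2K-1)\Big\}\Big\rceil .$$

For fixed $K$, the number of spare observations grows like $\sqrt{2m}$, compared with about $m$ for data splitting. Table 1 compares our thresholds with the Ledermann count $s(s+1)/2>n$, which ignores the labels. That count increases with $K$, whereas the true number of spare observations decreases.

**Table 1** Required numbers of spare observations, computed from the formulas

| $m$ | $K$ | Perfect classification | Second data piling | Ledermann count |
|---|---|---|---|---|
| 50 | 2 | 9 | 10 | 11 |
| 50 | 10 | 5 | 6 | 12 |
| 50 | 40 | 2 | 3 | 14 |
| 100 | 2 | 13 | 14 | 15 |
| 100 | 10 | 8 | 9 | 16 |
| 100 | 40 | 3 | 4 | 18 |

## 6 Conclusion

Second data piling survives when every observation has its own noise level, provided that the negative ridge varies between observations. For $m>K$ it requires exactly one more training observation than perfect classification does.

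We have not determined whether linear classification is possible at $n=n_*$ when $m\in\{K-1,K\}$, apart from the case in Remark 1. Classes with a single observation are not covered. Our procedures solve nonconvex problems whose size does not depend on $p$, and we make no claim about their cost for large $n$ or their rates of convergence.

## Appendix: Technical details and proofs

### A.1 Stresses of generic configurations

A statement holds for *generic* $Z$ if it holds outside the zero set of a nonzero polynomial. The entrywise product is denoted by $\circ$, and symmetric matrices carry the trace inner product.

In this subsection $E$ is a $\nu\times K$ matrix of one of two types.

- **Type I:** a class indicator matrix with at least two members in each class.
- **Type II:** a type I matrix with an additional zero row, indexed by $0$. This row will represent a test observation at infinity.

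Put $\mathbf 1=E\mathbf 1_K$, so that the entry of $\mathbf 1$ at index $0$ vanishes in type II. Define $V$, $W$, $H=H(Z)$ and $C=C(Z)$ as before, for $Z\in\mathbb R^{\nu\times m}$. A tilde marks the corresponding spaces for $\tilde Z$. Assume that $\sigma:=\nu-m-K\ge1$, and let

$$\mathcal L_0=\{EBE'+\mathbf 1v'+v\mathbf 1':B=B',\ v\in\mathbb R^\nu\},\qquad \mathcal L=\mathcal L_0+\{\text{diagonal matrices}\}.$$

A *stress* at $Z$ is a symmetric matrix $\Omega\perp\mathcal L$ with $\Omega Z=0$. Equivalently, $\Omega$ has range in $H$, satisfies $E'\Omega E=0$, and has zero diagonal. We call $Z$ *stress-free* if its only stress is $0$. This is an open condition, and it depends only on $H(Z)$.

For a subspace $H_0$ and a symmetric $\Omega$ with range in $H_0$,

$$E'\Omega E=0\iff\Omega\in\operatorname{span}\{ch'+hc':c\in H_0\cap W,\ h\in H_0\}. \tag{A1}$$

To see this, extend a basis of $H_0\cap W$ to a basis of $H_0$ by vectors $h_j$. The vectors $E'h_j$ are independent, so $E'\Omega E=0$ says exactly that the coefficients of all $h_jh_l'$ vanish. In particular, if $[E,Z]$ has full column rank, then

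$$\mathcal Q(Z):=\{\Omega\perp\mathcal L_0:\Omega Z=0\}\quad\text{has dimension }R(\sigma). \tag{A2}$$

The space of stresses then has dimension at least $R(\sigma)-\nu$.

Let $\rho_I$ denote restriction to the coordinates in $I$. Generic $Z$ has the following properties.

- **(G1)** $[E,Z]$ has full column rank, and any $m+1$ rows of $[\mathbf 1,Z]$ are independent.
- **(G2)** For every index set $I$, $\dim\rho_IC=\min(\sigma,\dim\rho_IW)$.

Property (G2) holds for a generic $\sigma$-dimensional subspace of $W$, and every $\sigma$-dimensional subspace of $W$ is of the form $C(Z)$.

By (G2), no coordinate vanishes identically on $C$. By (G1), a vector $h\in H$ with $h\circ\mathbf 1=0$ is zero: in type II it would be a multiple of $e_0$, and $z_0\neq0$. We also have

$$0\ne\gamma\in\operatorname{span}(\mathbf 1,Z),\quad c\in C,\quad c\circ\gamma=0\quad\Longrightarrow\quad c=0. \tag{A3}$$

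Indeed, let $I$ be the support of $\gamma$ and suppose that $c\ne0$. Then (G2) gives $\rho_IC=\rho_IW$. Since $\gamma\perp C$, it follows that $\gamma\perp W$, so $\gamma\in\operatorname{span}(E)$. By (G1), $\gamma$ is a multiple of $\mathbf 1$. Thus $c\circ\mathbf 1=0$, a contradiction.

The next lemma is the principle of Connelly (2005) in the form we need.

**Lemma 2** *Let $\mathcal K$ be any linear space of symmetric $\nu\times\nu$ matrices, and define $\mathcal K$-stresses with $\mathcal K$ in place of $\mathcal L$. Let $\Pi$ be the projection onto $\mathcal K^\perp$, let $\Phi(Z)=\Pi(ZZ')$, and let $\mathcal I$ be the set of real polynomials on $\mathcal K^\perp$ vanishing on the image of $\Phi$. For generic $Z$, the following hold.*

(i) *The $\mathcal K$-stresses at $Z$ are the gradients $\nabla\psi(\Phi(Z))$, $\psi\in\mathcal I$.*

(ii) *If $\tilde Z\tilde Z'-ZZ'\in\mathcal K$, every $\mathcal K$-stress at $Z$ is a $\mathcal K$-stress at $\tilde Z$.*

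(iii) *If $Z\dot Z'+\dot ZZ'\in\mathcal K$, there is a smooth curve $Z_\eta=Z+\eta\dot Z+o(\eta)$ with $Z_\eta Z_\eta'-ZZ'\in\mathcal K$.*

*Proof* At any point, the $\mathcal K$-stresses form the orthogonal complement in $\mathcal K^\perp$ of the image of $d\Phi$. By the chain rule, the gradients in (i) are therefore stresses at every point.

For a polynomial map in characteristic zero, the differential at a generic point maps onto the Zariski tangent space of the closure of the image (generic smoothness; Harris, 1992, Lecture 14). That tangent space is the orthogonal complement of these gradients, which proves (i).

Part (ii) follows because $\Phi(\tilde Z)=\Phi(Z)$. Part (iii) is the constant rank theorem at a point where $d\Phi$ has its maximal rank. □

**Lemma 3** *Let $Z$ be generic.*

(i) *If $\tilde Z\tilde Z'-ZZ'\in\Delta+\mathcal L_0$ for some $\tilde Z\in\mathbb R^{\nu\times m}$ and some diagonal $\Delta\ne0$, then $Z$ is stress-free.*

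(ii) *If $\nu\ge R(\sigma)$, then $Z$ is stress-free.*

*Proof* (i) Write $\tilde Z\tilde Z'-ZZ'=\Delta+EBE'+\mathbf 1v'+v\mathbf 1'$. Multiplying by $\tilde c\in\tilde C$ gives

$$\Delta\tilde c=-ZZ'\tilde c-(v'\tilde c)\mathbf 1. \tag{A4}$$

If $\Delta\tilde C=\{0\}$, then (G1) gives $\tilde C\subset C$. Since $\dim\tilde C\ge\sigma$, the two spaces coincide, and $\Delta C=\{0\}$ forces $\Delta=0$. Hence $\gamma=\Delta\tilde c$ is nonzero for some $\tilde c\in\tilde C$. Since $c\circ\gamma=(\Delta c)\circ\tilde c$, (A3) shows that $\Delta$ is injective on $C$.

By (A4), $\Delta$ maps $C\cap\tilde C$ into $\operatorname{span}(\mathbf 1)$. So $C\cap\tilde C$ is either zero or spanned by a vector $c$ with $\Delta c=\mathbf 1$.

Let $\Omega$ be a stress at $Z$. By Lemma 2(ii), its range lies in $H\cap\tilde H$. By (A1), either $\Omega=0$ or $\Omega=ch'+hc'$ with $h\in H$. In the latter case the zero diagonal gives $c\circ h=0$. Multiplying by $\Delta$ gives $\mathbf 1\circ h=0$, so $h=0$.

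(ii) Suppose that $Z$ has a nonzero stress. The diagonals of the matrices in $\mathcal Q(Z)$ then span a space of dimension less than $R(\sigma)\le\nu$. Hence some diagonal $\Delta\ne0$ is orthogonal to $\mathcal Q(Z)$. This means that $Z\dot Z'+\dot ZZ'\in\Delta+\mathcal L_0$ for some $\dot Z$.

If $\mathcal L_0$ contains a nonzero diagonal matrix, apply (i) with $\tilde Z=Z$. Otherwise the diagonal component of an element of $\mathcal L$ is a well-defined linear function. Along the curve of Lemma 2(iii), the diagonal component of $Z_\eta Z_\eta'-ZZ'$ is $\eta\Delta+o(\eta)$, and (i) applies with $\tilde Z=Z_\eta$. In both cases $Z$ is stress-free, a contradiction. □

The next lemma identifies the test label. The vector $u$ is arbitrary, which is why Theorem 4 needs no genericity of the means.

**Lemma 4** *Let $n\ge n_*$ and $E=E_l$. Fix $u\in\operatorname{span}(E)\setminus\operatorname{span}(\mathbf 1)$, and put $N_u=e_0u'+ue_0'$. For generic $Z$, there is no $\tilde Z\in\mathbb R^{(n+1)\times m}$ with*

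$$\tilde Z\tilde Z'-ZZ'\in N_u+\mathcal L. \tag{A5}$$

*Proof* Here $\nu=n+1$ and $\sigma=s+1\ge2$. Suppose that no nonzero polynomial vanishes on the set of $Z$ admitting (A5).

*Step 1: all stresses are shared.* Use the notation of Lemma 2 with $\mathcal K=\mathcal L$. For $\psi\in\mathcal I$, the polynomial $\psi(\Phi(Z)+\Pi N_u)$ vanishes on that set, hence identically. For $\eta>0$, the polynomial $\psi(\eta\,\cdot)$ also belongs to $\mathcal I$. Applying the identity to it and rescaling $Z$ gives

$$\psi(\Phi(Z)+\eta\Pi N_u)=0\qquad\text{for all }Z\text{ and }\eta>0.$$

Differentiate at $\eta=0$. By Lemma 2(i), every stress at a generic $Z$ is orthogonal to $N_u$, and so is an $(\mathcal L+\mathbb RN_u)$-stress.

Now fix $Z$ and $\tilde Z$ satisfying (A5), with $Z$ generic for both $\mathcal L$ and $\mathcal L+\mathbb RN_u$. By Lemma 2(ii) for the latter space, every stress at $Z$ has range in $H\cap\tilde H$.

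*Step 2: $\dim(C\cap\tilde C)\le1$.* As in (A4), there are a diagonal $\Delta$ and a vector $v$ such that

$$\Delta\tilde c+\tilde c_0u=-ZZ'\tilde c-(v'\tilde c)\mathbf 1\qquad(\tilde c\in\tilde C). \tag{A6}$$

Let $C_0$ and $\tilde C_0$ be the subspaces of $C$ and $\tilde C$ on which coordinate $0$ vanishes. Class $l$ has at least three members, including index $0$. So (G2), applied to the sets $\{0,i\}$, shows that $\dim C_0=s$ and that no other coordinate vanishes identically on $C_0$.

Suppose that $\Delta\tilde C_0=\{0\}$. By (A6), $\tilde C_0\subset C_0$, and equality holds by dimension. Thus $\Delta=\kappa e_0e_0'$ for some $\kappa$. Since $\dim\tilde C\ge s+1$, some $\tilde c\in\tilde C$ has $\tilde c_0=1$, and (A6) gives $\kappa e_0+u\in\operatorname{span}(\mathbf 1,Z)$. Taking the inner product with a vector $c\in C$ having $c_0=1$ gives $\kappa=0$. Then (G1) gives $u\in\operatorname{span}(\mathbf 1)$, which is excluded.

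Hence $\Delta\tilde C_0$ contains a nonzero vector of $\operatorname{span}(\mathbf 1,Z)$, and (A3) shows that $\Delta$ is injective on $C$. If $c\in C\cap\tilde C$ has $c_0=0$, then $\Delta c$ is constant by (A6) and vanishes at index $0$. So $c=0$, which proves the claim.

*Step 3: there are too many stresses.* By (5) and (A2), the stresses form a space of dimension at least $R(s)-m-1>0$. By Steps 1 and 2 and (A1), they all have the form $ch'+hc'$, with one fixed nonzero $c\in C$ and with $h\in H$ supported on $J=\{i:c_i=0\}$. By (G1), such vectors $h$ form a space of dimension $\max(0,|J|-m-1)$. Therefore $|J|\ge R(s)$.

On the other hand, $\rho_Jc=0$ and (G2) give $\dim\rho_JW\le s$. This dimension equals $|J|$ minus the number of classes contained in $J$, so it is at least $|J|/2$. Thus $R(s)\le2s$, that is, $s+2K\le5$. This forces $s=1$, $K=2$ and $R(s)=2$, contradicting $R(s)\ge m+2$. □

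### A.2 Indistinguishable configurations

In this subsection $B$ ranges over symmetric matrices with zero last row and column. We call $B$ *positive* if its leading $(K-1)\times(K-1)$ block is positive definite.

For a type I matrix $E$, consider the map $\theta=(Z,B,D)\mapsto\Gamma$ in (3), with values in the symmetric matrices annihilating $\mathbf 1$. The orthogonal complement of the image of its derivative is the space of stresses. So the map is a submersion exactly where $Z$ is stress-free.

Parameters $\theta$ for $E$ and $\tilde\theta$ for $\tilde E$ are *twins* if:

- they give the same $\Gamma$;
- $Z$ and $\tilde Z$ are stress-free, and $B$ and $\tilde B$ are positive;
- all diagonal entries of $D$ and $\tilde D$ lie in $J_f$.

The last condition can always be arranged. Replace $(Z,B,D)$ by $(\sqrt\epsilon Z,\epsilon B,\epsilon D+tI)$ in both parameters, with $t\in J_f$ and $\epsilon$ small.

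**Lemma 5** *If $n=n_*-1$, there are twins for $E_1$ and $E_2$.*

*Proof* Let $E_\infty$ be the training indicator matrix with a zero row added. For $k=1,2$, put $E_{k,\eta}=E_\infty+\eta e_0\delta_k'$. The vector $\mathbf 1_\eta=E_{k,\eta}\mathbf 1_K$ does not depend on $k$. Define

$$F_{k,\eta}(Z,B,D,v)=ZZ'+E_{k,\eta}BE_{k,\eta}'+D+\mathbf 1_\eta v'+v\mathbf 1_\eta'.$$

At $\eta=0$ the two maps coincide. By (6), $n+1\ge R(s+1)$, so Lemma 3(ii) gives a stress-free $Z$ for the type II matrix $E_\infty$. Fix a positive $B$. Then $F_{k,0}$ is a submersion into the symmetric matrices at $\omega=(Z,B,0,0)$.

By the implicit function theorem, for small $\eta>0$ there are points $\omega_k$ near $\omega$ with $F_{k,\eta}(\omega_k)=F_{k,0}(\omega)$. At these points the maps are still submersions, and the $B$-components are still positive.

Let $S=\operatorname{diag}(1/\eta,1,\dots,1)$. Then $SE_{k,\eta}=E_k$, and

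$$SF_{k,\eta}(Z,B,D,v)S=F_{k,1}(SZ,B,SDS,Sv).$$

Hence $F_{1,1}$ and $F_{2,1}$ take a common value at points where both are submersions. Multiplying on both sides by the centering matrix gives twins. □

**Lemma 6** *If $m>K$ and $n=n_*$, there are twins, both for the training matrix $E$, with $H(Z)\cap H(\tilde Z)=\{0\}$.*

*Proof* Here $s=s_*\ge2$ and $n\ge R(s)$. We also have

$$m\ge s+K-1. \tag{A7}$$

For $s=2$ this is the hypothesis. For $s\ge3$ it follows from $m\ge R(s-1)-1\ge s+2(K-1)-1$.

*Step 1: links.* A *link* is a quadruple $(\Delta,C_+,C_-,N)$ of matrices with the following properties.

- $\Delta$ is diagonal, $C_\pm$ are $n\times s$ with columns in $W$, and $N$ is $n\times(K-1)$ with columns in $V$.
- $C_+'\Delta C_-=0$ and $C_\pm'\Delta N=0$.
- $C_\pm'\Delta C_\pm$ are nonsingular, and $E'N$ has rank $K-1$.

Let $q_\pm$ be the Gram determinant of the $R(s)$ vectors $c_a\circ c_b$ $(a\le b)$ and $c_a\circ N_j$, where $c_a$ are the columns of $C_\pm$ and $N_j$ are those of $N$. By (A1), a matrix $Z$ with $H(Z)=\operatorname{span}(C_\pm,N)$ is stress-free if and only if $q_\pm\ne0$. We claim that some link satisfies $q_+q_-\ne0$ and

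$$C_+'\Delta C_+\succ0,\qquad C_-'\Delta C_-\prec0,\qquad \operatorname{rank}(P_W\Delta N)=K-1. \tag{A8}$$

First we find a link with $q_+\ne0$. Take a generic $Z$, which is stress-free by Lemma 3(ii), and let $C_+$ be a basis of $C(Z)$. Choose $s$ coordinates on which $C(Z)$ restricts injectively. Let $\Delta$ be large and positive on these coordinates and $-1$ elsewhere. Then $\Delta$ is positive definite on $C(Z)$. Having signature $(s,n-s)$, it is negative definite on the $\Delta$-orthogonal complement of $C(Z)$.

By (A7), the space $W\cap(\Delta H(Z))^\perp$ has dimension at least $m-K+1\ge s$. Take $s$ independent vectors in it as the columns of $C_-$. Let $N$ be a basis of the $\Delta$-orthogonal complement of $C(Z)$ in $H(Z)$. This link has $q_+\ne0$, and exchanging $C_+$ and $C_-$ gives a link with $q_-\ne0$.

Next we find a link satisfying (A8). Choose an index $i_k$ in each class $k$, and set $\Delta_{i_ki_k}=0$. For the other $m+s\ge2s+K-1$ indices, put $w_i=e_i-e_{i_{\pi(i)}}$. Use $s$ of these vectors as the columns of $C_+$ and $s$ others as the columns of $C_-$. Set $\Delta_{ii}=-1$ at the indices used for $C_-$, and $\Delta_{ii}=1$ at the rest of the $m+s$ indices. Choose distinct unused indices $j_1,\dots,j_{K-1}$ among them, and let the columns of $N$ be $e_{i_k}-e_{i_K}+w_{j_k}$. This is a link. Since $w_{j_l}'\Delta N_k=1\{k=l\}$, it satisfies (A8).

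Finally, block Gram–Schmidt orthogonalization with respect to $\Delta$ is a rational map from a Zariski-open subset of the vector space of quadruples to the set of links. It fixes every link. Composed with this map, $q_+$ and $q_-$ are nonzero rational functions. So links with $q_+q_-\ne0$ lie arbitrarily close to any given link. As (A8) is an open condition, the claim follows.

*Step 2: from a link to twins.* Change bases so that $C_\pm'\Delta C_\pm=\pm I_s$. Choose an $n\times(m-s)$ matrix $L$ such that $[\mathbf 1,L]$ is a basis of $\operatorname{span}(C_+,C_-,N)^\perp$. Since $E'N$ has rank $K-1$, the matrix $[E,L]$ is a basis of $\operatorname{span}(C_+,C_-)^\perp$.

The left side of the next display annihilates $C_+$ and $C_-$. Hence there are a matrix $T$ and symmetric matrices $S,B_1$ such that

$$\Delta-\Delta C_+C_+'\Delta+\Delta C_-C_-'\Delta=LSL'+LTE'+ET'L'+EB_1E'.$$

For large $\lambda$, put $Q=(\lambda^2I+S)^{1/2}$ and

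$$Z=[\Delta C_-,\ \lambda L],\qquad\tilde Z=[\Delta C_+,\ LQ+ET'Q^{-1}].$$

Expanding gives

$$\tilde Z\tilde Z'-ZZ'=\Delta+EB_2E',\qquad B_2=T'Q^{-2}T-B_1. \tag{A9}$$

We have $H(Z)=\operatorname{span}(C_+,N)$, so $Z$ is stress-free. The matrix $\tilde Z$ has the same column space as $[\Delta C_+,L+ET'Q^{-2}]$, which tends to $[\Delta C_+,L]$ as $\lambda\to\infty$. The limit has $H=\operatorname{span}(C_-,N)$ and is stress-free. Thus $\tilde Z$ is stress-free for large $\lambda$.

Let $a=C_+x+Ny$ belong to $H(\tilde Z)$. By (A9), $\Delta a\in\operatorname{span}(E)$. Hence $x=C_+'\Delta a=0$. Then $P_W\Delta Ny=0$, so $y=0$ by (A8). This proves $H(Z)\cap H(\tilde Z)=\{0\}$.

Subtracting a matrix $\mathbf 1_Kb'+b\mathbf 1_K'$ from $B_2$ makes its last row and column zero without changing $PEB_2E'P$. Choose $B$ so that both $B$ and $\tilde B=B-B_2$ are positive, and put $\tilde D=D-\Delta$. This gives twins. □

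We now place a prior on $\mathfrak M_f$. Draw $\Theta$ from a positive density on the positive definite matrices. Given $\Theta$, let the rows of $[A,M]$ be the first $p$ terms of an independent $N(0,\Theta)$ sequence. Independently, let $\mu_K\sim N(0,p^2I_p)$. Almost every draw satisfies Assumption 1. By dominated convergence, a probability that tends to zero in every model of $\mathfrak M_f$ also tends to zero under the prior.

The prior has three further properties. Here $\theta$ and $\Gamma$ refer to all observations under consideration, including any test observations.

- **(P1)** Every set of parameters $\theta$ of positive Lebesgue measure, with $B$ positive and noise levels in $J_f$, has positive probability. Indeed, the leading block of $B$ is a Schur complement in $\Theta$, and $Z$ is nondegenerate Gaussian given $\Theta$.
- **(P2)** Given $\Theta$, the scores and the noise levels, the rows of the centered data matrix are independent $N(0,\Gamma)$ vectors.
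- **(P3)** At a cost of $o(1)$ in total variation, the training mean may be taken to be $N(0,p^2I_p)$, independently of $\Theta$, the scores, the noise levels and all differences of observations.

For (P3), write the training mean as $\mu_K+\xi$, where $\|\xi\|=O_P(p^{1/2})$. Given everything except $\mu_K$, its law is $N(\xi,p^2I_p)$. This is within $\|\xi\|/p$ of $N(0,p^2I_p)$ in total variation.

**Lemma 7** *Let $O$ and $\tilde O$ be neighborhoods of a pair of twins. Let $\mathbb P$ and $\tilde{\mathbb P}$ be the laws under the prior with labels $E$ and $\tilde E$. For any events $T_p$ determined by the observations,*

$$\liminf_{p\to\infty}\big\{\mathbb P(\theta\in O,\ T_p)+\tilde{\mathbb P}(\theta\in\tilde O,\ T_p^c)\big\}>0.$$

*Proof* Let $\lambda(\cdot)=\mathbb P(\theta\in O,\Gamma\in\cdot)$, and define $\tilde\lambda$ likewise. These measures do not depend on $p$. By (P1) and the local form of a submersion, both give positive mass to every set of positive Lebesgue measure in some neighborhood of the common value of $\Gamma$. So they are not mutually singular.

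By (P2) and (P3), there are functions $q_p$ with values in $[0,1]$ such that the expression in braces equals

$$\int q_p\,d\lambda+\int(1-q_p)\,d\tilde\lambda+o(1).$$

The sum of the integrals is at least the total mass of $\lambda\wedge\tilde\lambda$, which is positive. □

### A.3 Proofs of main results

#### Proof of Lemma 1

The matrix $\Gamma$ is positive definite on $V$. So, with probability tending to one, $a\mapsto p^{-1/2}Xa$ is an isomorphism from $V$ to $\mathcal S_X$, and both it and its inverse have norm $O_P(1)$. Also, $Z_p:=p^{-1/2}PX'U\xrightarrow{P}PZ$. Together with (4), this gives

$$p^{-1/2}P_{\mathcal V}(Y-Y^*)=P_{\mathcal V}U(z-z^*)+o_P(1).$$

Sufficiency follows. For necessity, $z-z^*$ is independent of $\mathcal V$ and has a density. Hence there is $\epsilon>0$ with $\mathbb P\{|x'(z-z^*)|>\epsilon\}\ge1/2$ for all unit vectors $x$. Apply this to a leading right singular vector of $P_{\mathcal V}U$.

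Next put $\mathcal N=\mathcal S_X\cap\mathcal U^\perp=XH(Z_p)$, and note that $XW\cap\mathcal U^\perp=XC(Z_p)$. Since $[E,Z]$ has full column rank, $H(Z_p)\to H(Z)$ and $C(Z_p)\to C(Z)$ in probability. The limit of $p^{-1}PX'\mu_{kl}$ lies in $\operatorname{span}(Z,E)$, which is orthogonal to $C(Z)$. Therefore

$$P_{\mathcal N}\mu_{kl}=P_{\mathcal H}\mu_{kl}+o_P(p^{1/2}).$$

If $\mathcal V$ induces SDP, then $Z_p'a=o_P(1)$ uniformly over unit vectors $p^{-1/2}Xa\in\mathcal V$. So $a$ is within $o_P(1)$ of $H(Z_p)$, and $\|P_{\mathcal V}-P_{\mathcal V}P_{\mathcal N}\|\xrightarrow{P}0$. The inequality follows. □

#### Proof of Theorem 1

By (3), $P_W(\hat\Gamma-P\hat DP)\xrightarrow{P}P_WZZ'P$. The limit has rank $m$ and row space $\operatorname{span}(PZ)$, so $\hat H\to H(Z)$ in probability. Since $H(Z)+W=V$, also $\hat H\cap W\to C(Z)$.

The coefficient spaces of $\hat{\mathcal H}$ and $\mathcal H$ therefore both converge to the $\Gamma$-orthogonal complement of $C(Z)$ in $H(Z)$. This proves consistency. The SDP property follows from the sufficiency part of Lemma 1, whose proof does not use a density.

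For $Y$ from class $y$, we have

$$P_{\hat H}\{p^{-1}X'(Y-\bar X_k)+n_k^{-1}\hat DE\delta_k\}\xrightarrow{P}P_{H(Z)}EB(\delta_y-\delta_k).$$

The limit vanishes exactly when $EB(\delta_y-\delta_k)\in\operatorname{span}(\mathbf 1,Z)$. By the rank condition, this means that $B(\delta_y-\delta_k)$ is a constant vector. By (2), that happens only for $k=y$. □

#### Proof of Theorem 2 and Remark 1

In the definition of $\mathcal G(E)$ we may normalize $PZ=Z$ and $B\mathbf 1_K=0$. The three summands are positive semidefinite, and $\operatorname{tr}(PDP)=(1-1/n)\operatorname{tr}D$. So a bounded sequence in $\mathcal G(E)$ has bounded normalized parameters. In particular, $\mathcal G(E)$ is closed.

From any subsequence, extract a further one along which (3) holds almost surely. Along it, the fitted matrices converge to $\Gamma$. Every limit point $(\tilde Z,\tilde B,\tilde D)$ of their parameters therefore satisfies

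$$\tilde Z\tilde Z'-ZZ'\in(D-\tilde D)+\mathcal L_0.$$

Almost surely $Z$ is generic. By (6) and (A2), it has a nonzero stress. Lemma 3(i) gives $\tilde D=D$, so $\hat D\xrightarrow{P}D$. Theorem 1 completes the proof.

For Remark 1, let $(K,m,n)=(2,1,5)$ and suppose that $\Delta=D-\tilde D\ne0$. The spaces $C$ and $\tilde C$ have dimension at least two in the three-dimensional space $W$, so they intersect nontrivially. By the proof of Lemma 3(i), some $c\in C\cap\tilde C$ satisfies $\Delta c=\mathbf 1$. Thus $\Delta$ is invertible, and (A4) gives $\Delta\tilde C=\operatorname{span}(\mathbf 1,Z)$. Hence $c\circ Z\in W$. On the class $\{i,j\}$ of size two, this says $c_i(z_i-z_j)=0$, which contradicts (G1). □

#### Proof of Theorem 3

A procedure may ignore observations, so it suffices to take $n=n_*$. We first show that no unit vector $\hat a\in V$ computed from the training data satisfies

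$$Z'\hat a\xrightarrow{P}0\quad\text{under the prior.} \tag{A10}$$

Let $Z_1,Z_2$ be the $Z$-components of the twins in Lemma 6. There is $\epsilon>0$ with $\|Z_1'a\|+\|Z_2'a\|>4\epsilon$ for every unit vector $a\in V$. Choose neighborhoods $O$ and $\tilde O$ of the twins on which $\|Z-Z_1\|<\epsilon$ and $\|Z-Z_2\|<\epsilon$, respectively. Let $T_p=\{\|Z_1'\hat a\|>2\epsilon\}$. Under (A10), both probabilities in Lemma 7 tend to zero, a contradiction.

(i) Write $\hat v\propto X\hat a$ with $\hat a\in V$ a unit vector. If $\hat v$ induces SDP in every model, Lemma 1 and its proof give (A10).

(ii) Suppose that a linear classifier is asymptotically perfect in every model. Put $w=w_1-w_2$, and let $Y_1,Y_2$ be test observations from classes 1 and 2. Under the prior,

$$\mathbb P\{w'(Y_1-Y_2)\le0\}\to0.$$

Write $P_{\mathcal S_X}w=\beta X\hat a$, with $\beta\ge0$ and $\hat a\in V$ a unit vector. Let $z^{(1)},z^{(2)}$ be the spike coordinates of $Y_1,Y_2$, and put

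$$r=P\{Z(z^{(1)}-z^{(2)})+EB(\delta_1-\delta_2)\}.$$

Make the replacement in (P3), and condition on $\Theta$, all scores and all noise levels. By (P2) and Gaussian regression,

$$Y_1-Y_2=X\Gamma^\dagger r+g.$$

Here $\Gamma^\dagger$ is the pseudoinverse of the training matrix in (3), and $g$ is centered Gaussian and conditionally independent of the training data. Thus

$$w'(Y_1-Y_2)=\beta p\,\hat a'\hat\Gamma\Gamma^\dagger r+w'g.$$

The last term is conditionally symmetric, so $\mathbb P(\hat a'\hat\Gamma\Gamma^\dagger r\le0)\to0$. Since $\hat\Gamma\Gamma^\dagger r\xrightarrow{P}r$, we obtain $\mathbb P(\hat a'r\le-1)\to0$.

Now condition only on $\Theta$, $Z$ and the training data. Then $\hat a'r$ is Gaussian. Its mean is bounded by a function of $(\Theta,Z)$ that does not depend on $p$. Its variance is at least a positive function of $\Theta$ times $\|Z'\hat a\|^2$. On the event $\|Z'\hat a\|\ge\epsilon$, the conditional probability of $\hat a'r\le-1$ is therefore bounded below by a positive function of $(\Theta,Z,\epsilon)$. It follows that $\mathbb P(\|Z'\hat a\|\ge\epsilon)\to0$ for every $\epsilon>0$, which is (A10). □

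#### Proof of Theorem 4

(i) Let $Y$ come from class $k$, and let $Z$, $D$ and $P$ now refer to all $n+1$ observations. Then

$$\hat\Gamma_+\xrightarrow{P}\Gamma_+=P(ZZ'+E_kBE_k'+D)P\in\mathcal G(E_k).$$

Fix $l\ne k$, and form $\mathcal L$ from $E_l$. Since $E_k=E_l+e_0(\delta_k-\delta_l)'$,

$$E_kBE_k'\in N_u+\mathcal L,\qquad u=E_lB(\delta_k-\delta_l).$$

The vector $u$ is deterministic, and it is not constant by (2). If $\Gamma_+\in\mathcal G(E_l)$, then (A5) has a solution. Since $Z$ has a density, Lemma 4 shows that this has probability zero.

As $\mathcal G(E_l)$ is closed, its distance from $\hat\Gamma_+$ has an almost surely positive limit. The distance to $\mathcal G(E_k)$ tends to zero. Hence $\mathbb P\{\phi_{\rm fit}(Y)=k\}\to1$.

(ii) It suffices to take $n=n_*-1$. Apply Lemma 7 to the twins of Lemma 5, with $T_p=\{\phi(Y)\ne1\}$. Under the prior, the sum of the error probabilities for classes 1 and 2 stays bounded away from zero. So these errors cannot both tend to zero in every model of $\mathfrak M_f$. □

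## References

Ahn, J., & Marron, J. S. (2010). The maximal data piling direction for discrimination. *Biometrika, 97*, 254–259.

Aoshima, M., & Yata, K. (2019). Distance-based classifier by data transformation for high-dimension, strongly spiked eigenvalue models. *Annals of the Institute of Statistical Mathematics, 71*, 473–503.

Bekker, P. A., & ten Berge, J. M. F. (1997). Generic global identification in factor analysis. *Linear Algebra and its Applications, 264*, 255–263.

Chang, W., Ahn, J., & Jung, S. (2021). Double data piling leads to perfect classification. *Electronic Journal of Statistics, 15*, 6382–6428.

Connelly, R. (2005). Generic global rigidity. *Discrete & Computational Geometry, 33*, 549–563.

Fortin, A.-P., Gagliardini, P., & Scaillet, O. (2023). Latent factor analysis in short panels. arXiv:2306.14004.

Harris, J. (1992). *Algebraic Geometry: A First Course*. Springer.

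Jones, C. S. (2001). Extracting factors from heteroskedastic asset returns. *Journal of Financial Economics, 62*, 293–325.

Kim, T., Ahn, J., & Jung, S. (2022). Double data piling for heterogeneous covariance models. arXiv:2211.15562. Also circulated as *Optimal test-data piling in HDLSS classification with covariance heterogeneity*.

Kim, T., Chang, W., Ahn, J., & Jung, S. (2024). Double data piling: a high-dimensional solution for asymptotically perfect multi-category classification. *Journal of the Korean Statistical Society, 53*, 704–737.

Ledermann, W. (1937). On the rank of the reduced correlational matrix in multiple-factor analysis. *Psychometrika, 2*, 85–93.

Shapiro, A. (1985). Identifiability of factor analysis: some results and open problems. *Linear Algebra and its Applications, 70*, 1–7.

Singer, A., & Cucuringu, M. (2010). Uniqueness of low-rank matrix completion by rigidity theory. *SIAM Journal on Matrix Analysis and Applications, 31*, 1621–1641.

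Yata, K., & Aoshima, M. (2010). Effective PCA for high-dimension, low-sample-size data with singular value decomposition of cross data matrix. *Journal of Multivariate Analysis, 101*, 2060–2077.
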